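# How Smooth Must a Wavelet Be for Deconvolution?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Thresholding methods for deconvolution are usually analyzed for wavelets whose smoothness exceeds the degree $s$ of ill-posedness. We determine what is lost without this assumption. The error is ordinary smooth with regular tails, the loss is the $L^2$ norm, and the density has compact support and lies in a ball of $B_{\sigma pq}$ with $1\le p<2$ and $\sigma>1/p$. The wavelet is orthonormal, bounded and compactly supported, with a positive Sobolev exponent and more than $\sigma$ vanishing moments. Each coefficient may be estimated from $K$ arbitrary linear statistics, by a rule whose superlevel sets are built from polylogarithmically many half-spaces. The case $K=1$ contains the thresholding of any linear estimator. For every $K$ we find the exact exponent of the best rate of convergence, in terms of the $L^r$ smoothness of the wavelet. In the parameter range of Fan and Koo, a bounded $K$ gives the minimax exponent if and only if the Sobolev exponent of the wavelet is at least $s$. For a rougher wavelet in that range, the number of statistics per coefficient needed to be minimax within logarithmic factors is asymptotic to an explicit multiple of $\log\log n$. When $s$ is sufficiently large, however, one statistic gives the minimax exponent for every such wavelet.**

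***Index Terms*—Besov spaces, concentration function, deconvolution, Haar basis, lower bounds, thresholding, wavelet regularity.**

## I. Introduction

Consider independent copies $Y_1,\ldots,Y_n$ of
$$Y=X+\varepsilon,$$
where $X$ has an unknown density $f$ and the error $\varepsilon$ is independent of $X$, with a known density $f_\varepsilon$. The data have density $g=f*f_\varepsilon$, and the task is to recover $f$. We treat errors whose characteristic function $\Phi_\varepsilon(t)$ decays like $|t|^{-s}$, which is the ordinary smooth case of Fan [9].

Fan and Koo [10] carried the wavelet theory of density estimation [5] over to this model. Put $\sigma'=\sigma+1/2-1/p$. On Besov balls with $p<2$, they found the rate $n^{-\sigma'/(2\sigma'+2s+1)}$ for linear estimators. They also showed that thresholding attains $n^{-\sigma/(2\sigma+2s+1)}$, up to a logarithmic factor, when $s<p\sigma'/(2-p)$.

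Their wavelet has $s+2$ continuous derivatives, and assumptions of this kind run through the subject. The wavelet–vaguelette decomposition [4], on which the exact rates of [15] rest, applies the inverse of the adjoint operator to each wavelet. In dimension one, the method of [3] asks for more than $s+1/2$ derivatives. Band-limited wavelets are used in [18] and [22].

The reason is that the unbiased estimate of a wavelet coefficient divides by $\Phi_\varepsilon$, which costs $s$ derivatives. This explains why one construction needs smoothness, but it does not show that thresholding needs it. One may accept some bias, for instance by regularizing in the Fourier domain before thresholding, as in [20]. The estimation of a single rough linear functional is well understood [1], [6], [21], and deterministic error bounds for $\ell^1$ regularization in an insufficiently smooth basis appear in [11]. The unrestricted minimax exponents are also known; see [15], [17]. To our knowledge, no earlier result gives the best rate of thresholding in a rough basis, or shows that smoothness is necessary once bias is allowed.

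We say that an estimator has order $K$ if each of its wavelet coefficients is computed from $K$ linear statistics, by a rule with polyhedral superlevel sets of polylogarithmic complexity. The statistics are arbitrary and may change from one coefficient to the next. Under the conditions of Section II-C, the best rate of order $K$ is $n^{-\alpha_K+o(1)}$, where
$$\alpha_K=\min\left\{\frac{\sigma}{2\sigma+2s+1+(\Lambda+\Lambda^2+\cdots+\Lambda^K)^{-1}},\ \frac{\sigma'}{2\sigma'+2s}\right\}.$$
The wavelet enters only through an index $\Lambda$, which is infinite exactly when its Sobolev exponent is at least $s$. Our bounds have three consequences.

1. In the range of [10], the requirement of $s+2$ continuous derivatives can be lowered to a Sobolev exponent of $s$ without changing the exponent of the rate. It cannot be lowered further for any bounded $K$.
2. Below that regularity, and in the same range, the order needed to be minimax within logarithmic factors is $(1+o(1))\log\log n/\log\Lambda$.
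3. The need for smoothness is not monotone in $s$. For each admissible wavelet, $K=1$ gives the minimax exponent both for small $s$ and for large $s$.

The loss arises because the right amount of regularization for a coefficient depends on the local roughness of $f$, and $K$ statistics can serve only $K$ degrees of roughness. For the lower bound we take $K+1$ perturbations of $f$ which change one coefficient by the same amount, each rougher and harder to detect than the last. A linear dependence among their effects on the $K$ statistics produces a perturbation that is as smooth as one of them and as invisible as the next. A coupling turns this into a risk bound, with no moment assumption on the statistics. The matching estimator applies soft thresholding $K$ times in succession.

Section II collects the definitions and conditions. The lower bound is proved in Section III and the upper bound in Section IV. Section V derives the consequences listed above.

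## II. Preliminary

### A. Notation

Write $h_{j,k}(x)=2^{j/2}h(2^jx-k)$ and $\hat h(t)=\int e^{itx}h(x)\,dx$. The symbol $\|\cdot\|_r$ denotes the norm of $L^r$ or $\ell^r$, $H^\gamma$ is the $L^2$ Sobolev space, and $p'$ is the exponent conjugate to $p$. Throughout,
$$d=\frac1p-\frac12,\qquad \sigma'=\sigma-d .$$
Positive constants $c,C$ may depend on the error law, the wavelets, the function class, and the parameters $B$ and $\lambda$ introduced below. They do not depend on $n$, $K$, the unknown density, or the estimator.

### B. Wavelets and Besov Spaces

Two wavelet bases are involved. The *reference* basis defines the function class. It comes from a compactly supported orthonormal pair $\phi,\psi\in\mathcal C^{r_0}$, where $r_0>\max(\sigma,s+1)$ is an integer. Let $E_j$ be the projection onto the closed span of $\{\phi_{j,k}\}_k$, and let $D_j=E_{j+1}-E_j$. With $\beta_{j,k}=\langle h,\psi_{j,k}\rangle$, set
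$$\|h\|_{\sigma pq}=\|(\langle h,\phi_{0,k}\rangle)_k\|_p+\big\|(2^{j\sigma'}\|\beta_{j\cdot}\|_p)_{j\ge0}\big\|_q .$$
As in [10], $D_{\sigma pq}(M,S)$ consists of the densities supported in $[-S,S]$ with $\|f\|_{\sigma pq}\le M$.

We use the following standard facts [2], [19]. Norms of this form characterize the Besov spaces of smoothness in $(0,r_0)$. For $1\le r\le\infty$ and $m\le r_0$,
$$\|D_jh\|_r\asymp2^{j(1/2-1/r)}\|\beta_{j\cdot}\|_r,\qquad \|(D_jh)^{(m)}\|_r\le C2^{jm}\|D_jh\|_r. \tag{1}$$
For $|\gamma|<r_0$,
$$\|h\|_{H^\gamma}^2\asymp\|E_0h\|_2^2+\sum_{j\ge0}2^{2j\gamma}\|\beta_{j\cdot}\|_2^2. \tag{2}$$
If $p<2$ and $\sigma>1/p$, then
$$\|h-E_jh\|_2\le C2^{-j\sigma'}\|h\|_{\sigma pq},\qquad \|h-E_jh\|_\infty\le C2^{-j(\sigma-1/p)}\|h\|_{\sigma pq}. \tag{3}$$
In that case the members of $D_{\sigma pq}(M,S)$ are continuous and uniformly bounded.

Estimation takes place in the *working* basis, which has scaling function $w^\circ$ and wavelet $w$. With the convention $w_{-1,k}=w^\circ(\cdot-k)$, this basis is $\{w_{j,k}:j\ge-1,\ k\in\boldsymbol Z\}$. Its smoothness is measured by
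$$\varrho(r)=\sup\{\gamma:\ w\in B_{\gamma r\infty}\},\qquad 2\le r<\infty,$$
where $B_{\gamma r\infty}$ is the usual Besov space. In particular, $\varrho(2)$ is the Sobolev exponent of $w$.

### C. Technical Conditions

(A1) $1\le p<2$, $1\le q\le\infty$ and $\sigma>1/p$. The class $D_{\sigma pq}(M,S)$ contains a density $f_0$ with $\|f_0\|_{\sigma pq}<M$.

(A2) The functions $w^\circ,w$ are real, bounded and compactly supported, and arise from an orthonormal multiresolution analysis. Moreover, $\varrho(2)>0$ and $w$ has $N>\sigma$ vanishing moments.

(B1) For some $s>0$, $|\Phi_\varepsilon(t)|\asymp(1+|t|)^{-s}$ on $\boldsymbol R$.

(B2) Outside a bounded interval, $f_\varepsilon$ has $\lceil s\rceil$ continuous derivatives, each bounded in absolute value by $Cf_\varepsilon$.

Every Daubechies wavelet with $N>\sigma$ satisfies (A2), including the Haar wavelet when $\sigma<1$. Gamma and double exponential errors satisfy (B1) and (B2). Condition (B2) is used only for lower bounds.

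### D. The Regularity Index

Since $w$ has compact support, $\varrho(r)$ is nonincreasing. The Besov embeddings show that $\varrho(r)-1/r$ is nondecreasing. Interpolation with $L^\infty$ gives $\varrho(r)\ge2\varrho(2)/r>0$.

For $0\le y<1$, define
$$\frac1{r(y)}=\frac12-dy,\qquad F(y)=\varrho(r(y))-s+(s+\sigma)y. \tag{4}$$
The difference quotients of $F$ lie between $s+\sigma'$ and $s+\sigma$. Also $F(0)=\varrho(2)-s$ and $F(s/(s+\sigma))>0$. Hence, if $\varrho(2)<s$, then $F$ has a unique zero $y_0\in(0,s/(s+\sigma))$. We put
$$\Lambda=\frac{1-y_0}{2d\,y_0}\quad\text{if }\varrho(2)<s,\qquad\quad \Lambda=\infty\quad\text{if }\varrho(2)\ge s .$$
In both cases
$$\Lambda>\frac{\sigma}{2ds}. \tag{5}$$
For $\lambda>0$, the number $F(1/(1+2d\lambda))$ has the sign of $\Lambda-\lambda$.

For the Haar wavelet $\varrho(r)=1/r$, so that
$$\Lambda=\frac{\sigma'+1/2}{d(2s-1)},\qquad s>\tfrac12. \tag{6}$$

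Finally, let $c_{\ell,k}=\langle w,\psi_{\ell,k}\rangle$ for $\ell\ge0$. These numbers vanish unless $|k|\le C2^\ell$, and
$$\|c_{\ell\cdot}\|_r\le C_{\gamma,r}\,2^{-\ell(\gamma+1/2-1/r)}\qquad\text{for every }\gamma<\min\{\varrho(r),r_0\}. \tag{7}$$

## III. Term-by-Term Deconvolution Estimators

### A. Estimators of Order $K$

Fix any $B\ge1$, and let $Q_n=(\log n)^B$. The class $\mathcal C_K$ consists of the estimators
$$f^\star=\sum_{j\ge-1}\sum_k\Theta_{j,k}\Big(\sum_{m=1}^nT_{j,k,m}(Y_m)\Big)\,w_{j,k}.$$
Here $T_{j,k,m}:\boldsymbol R\to\boldsymbol R^K$ are arbitrary measurable maps. The rules $\Theta_{j,k}:\boldsymbol R^K\to\boldsymbol R$ obey one restriction: each set $\{z:\Theta_{j,k}(z)>x\}$ is a Boolean combination of at most $Q_n$ open or closed half-spaces. The maps and rules are nonrandom, but they may depend on $n$, the error law and the function class.

The class $\mathcal C_1$ contains every linear estimator $\sum_mT_m(Y_m,x)$ in the sense of [10] whose summands are locally integrable in $x$. It also contains the result of applying monotone functions to the coefficients of such an estimator. Thus it covers hard and soft thresholding after any linear regularization, with any deterministic thresholds. Larger $K$ allows one to choose among several bandwidths for each coefficient by pairwise comparisons, or to keep a coefficient when one of its neighbors is large.

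Some restriction on the rules is unavoidable, because one sum can encode the whole sample by interlacing digits. Our restriction excludes rules with curved level sets, such as Euclidean block thresholding.

### B. Minimax Lower Bound

Define
$$R_n(K)=\inf_{f^\star\in\mathcal C_K}\ \sup_{f\in D_{\sigma pq}(M,S)}\big[\boldsymbol E_f\|f^\star-f\|_2^2\big]^{1/2}.$$
Let $\Sigma_K(\lambda)=\lambda+\cdots+\lambda^K$, with $\Sigma_0=0$, and let
$$\alpha_K(\lambda)=\min\left\{\frac{\sigma}{2\sigma+2s+1+1/\Sigma_K(\lambda)},\ \frac{\sigma'}{2\sigma'+2s}\right\}. \tag{8}$$
The value $\alpha^*=\alpha_K(\infty)$ does not depend on $K$.

*Theorem 1:* Assume (A1), (A2), (B1) and (B2).

a) For large $n$, every estimator has maximal root mean square risk at least $cn^{-\alpha^*}$ on $D_{\sigma pq}(M,S)$.

b) Suppose that $\varrho(2)<s$, and fix $\lambda\in(\Lambda,\infty)$. For large $n$ and all $1\le K\le\frac12\log n$,
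$$R_n(K)\ge cK^{-3/2}Q_n^{-1}\,n^{-\alpha_K(\lambda)}.$$

Part a) is the familiar bound, included so that it is available under the present conditions. The new assertion is b).

### C. Proof of Theorem 1

Four lemmas are needed. The first says that the roughness of $w$ is visible near every scale. Its proof uses the $r$-norm joint spectral radius method of Jia [14]. Put $\tau(r)=r\varrho(r)+r/2-1$.

*Lemma 1:* Suppose that $\varrho(2)<s$ and $2\le r<\infty$. There are integers $\ell_i$ with $\ell_i/i\to1$ such that
$$\sum_k|c_{\ell_i,k}|^r=2^{-\ell_i(\tau(r)+o(1))}.$$

*Proof:* Identify finite sequences with Laurent polynomials. Let $a$ and $b$ be the coefficients of $w^\circ$ and $w$ with respect to $\{w^\circ(2\cdot-k)\}$. The coefficients of $w$ with respect to $\{w^\circ(2^\ell\cdot-k)\}$ are then given by $b_1=b$ and $b_{\ell+1}(z)=b_\ell(z^2)a(z)$. The backward difference $\Delta_\ell$ of order $r_0$ and step $2^{-\ell}$ multiplies $b_\ell$ by $v(z)=(1-z)^{r_0}$.

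Define linear maps $A_0,A_1$ by
$$a(z)x(z)=(A_0x)(z^2)+z\,(A_1x)(z^2).$$
For a binary word $e$, let $A_e$ be the corresponding product. By induction, the coefficients of $vb_{\ell+1}$ are obtained by interlacing those of the polynomials $b\cdot A_ev$ with $|e|=\ell$.

The polynomials $A_ev$ have bounded degrees, so they span a finite-dimensional space $W$ invariant under $A_0$ and $A_1$. Give $W$ the norm $|||x|||=\|b\cdot x\|_r$. The translates of $w^\circ$ are stable in $L^r$, because they are orthonormal, bounded and compactly supported. Therefore
$$2^{\ell}\|\Delta_{\ell+1}w\|_r^r\asymp P_\ell:=\sum_{|e|=\ell}|||A_ev|||^r .$$

Let $P^*_\ell$ be the sum of the $r$th powers of the operator norms of $A_e$ on $W$, over $|e|=\ell$. Clearly $P_\ell\le CP_\ell^*$ and $P_{\ell+1}\le CP_\ell$. Since $W$ is spanned by vectors $A_ev$ with $|e|$ at most some $m_0$, we also have
$$P_\ell^*\le C(P_\ell+\cdots+P_{\ell+m_0})\le CP_\ell .$$
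The sequence $P_\ell^*$ is submultiplicative. By Fekete's lemma, $\|\Delta_\ell w\|_r^{1/\ell}$ converges, say to $2^{-\gamma}$.

The multiplier $(1-e^{it2^{-\ell}})^{r_0}$ has no zero on $2^\ell\le|t|\le2^{\ell+2}$. Dividing by it shows that a smooth Littlewood–Paley block of $w$ on this band has $L^r$ norm at most $C\|\Delta_\ell w\|_r$. Hence $\gamma\le\varrho(r)$. Together with (1), this gives
$$2^{-\ell(\varrho(r)+o(1))}\le\|\Delta_\ell w\|_r\le C2^{-\ell r_0}+C\sum_{m\ge0}\min\{1,2^{(m-\ell)r_0}\}\|D_mw\|_r .$$
By (7), $\|D_mw\|_r\le2^{-m(\varrho(r)-o(1))}$. Since $0<\varrho(r)<r_0$, for each fixed $\eta>0$ the first term and the terms with $|m-\ell|>\eta\ell$ are together exponentially smaller than the left side. Letting $\eta\to0$ slowly, we find $m=\ell+o(\ell)$ with $\|D_mw\|_r=2^{-m(\varrho(r)+o(1))}$. Now apply (1). □

The next lemma constructs the perturbations. Selecting coefficients of one magnitude is a standard device of the multifractal formalism [13].

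*Lemma 2:* Suppose that $\varrho(2)<s$ and $\lambda>\Lambda$. For each $V\ge1$ there is a finite sum $h^V=\sum_ke_k\psi_{\ell,k}$, on one level $\ell=\ell(V)\ge0$, such that
$$\langle w,h^V\rangle=1,\qquad 2^{-\ell s}\|e\|_2\le V^{-1},\qquad 2^{\ell\sigma'}\|e\|_p\le CV^{2d\lambda}.$$
The wavelets occurring in these sums, and $w$ itself, are supported in a fixed interval $[-L,L]$.

*Proof:* The function $\tau$ is locally Lipschitz. Choose $y$ with $1/(1+2d\lambda)<y<y_0$ such that $\tau$ is differentiable at $r=r(y)>2$. Put $H=\tau'(r)$.

Fix $\eta>0$. For small $\nu>0$, (7) gives
$$\sum_{|c_{\ell,k}|>2^{-\ell(H-\eta)}}|c_{\ell,k}|^r\le2^{-\ell\{\tau(r+\nu)-\nu H+\nu\eta-o(1)\}},$$
$$\sum_{|c_{\ell,k}|<2^{-\ell(H+\eta)}}|c_{\ell,k}|^r\le2^{-\ell\{\tau(r-\nu)+\nu H+\nu\eta-o(1)\}}.$$
When $\nu$ is small enough, both expressions in braces have limits larger than $\tau(r)$.

Let $\ell$ run through the levels of Lemma 1, and let $\eta\to0$ slowly. We obtain nonempty index sets $\mathcal G_\ell$ with
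$$|c_{\ell,k}|=2^{-\ell(H+o(1))}\ \text{ uniformly on }\mathcal G_\ell,\qquad \#\mathcal G_\ell=2^{\ell(D+o(1))},$$
where $D=rH-\tau(r)\ge0$. Set $e_k=1/(c_{\ell,k}\,\#\mathcal G_\ell)$ on $\mathcal G_\ell$, and $e_k=0$ elsewhere. Then $\sum_ke_kc_{\ell,k}=1$, and
$$2^{-\ell s}\|e\|_2=2^{-\ell(\mu_1+o(1))},\qquad 2^{\ell\sigma'}\|e\|_p=2^{\ell(\mu_2+o(1))},$$
with $\mu_1=s-H+D/2$ and $\mu_2=\sigma'+H-D/2+Dd$.

We have $\mu_1+\mu_2=s+\sigma'+Dd>0$. The identity $H-D/r=\varrho(r)+dy$ yields
$$\mu_1=y(\mu_1+\mu_2)-F(y)>y(\mu_1+\mu_2).$$
Thus $\mu_1>0$ and $\mu_2/\mu_1<(1-y)/y<2d\lambda$.

For large $V$, Lemma 1 provides an available level with $\mu_1\ell\sim(1+\eta')\log_2V$. A sufficiently small fixed $\eta'>0$ gives both inequalities for all $V$ beyond some $\bar V$. For smaller $V$, use $h^{\bar V}$. The support statement holds because $c_{\ell,k}\ne0$ on $\mathcal G_\ell$. □

Fix a nondegenerate compact interval $I$ on which $f_0$ is positive. Put $g_0=f_0*f_\varepsilon$ and $\mathcal Lh=(h*f_\varepsilon)/g_0$, with $0/0=0$.

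*Lemma 3:* Under (B1) and (B2), $\|\mathcal Lh\|_{L^2(g_0)}\le C\|h\|_{H^{-s}}$ for all bounded $h$ supported in $I$.

*Proof:* The function $h*f_\varepsilon$ vanishes outside the closed set $I+\operatorname{supp}\varepsilon$. On that set $g_0$ is continuous and positive. For any fixed $R$, Plancherel's identity and (B1) therefore give
$$\int_{|x|\le R}\frac{(h*f_\varepsilon)^2}{g_0}\le C\|h*f_\varepsilon\|_2^2\le C\|h\|_{H^{-s}}^2 .$$

Take $R$ large and $|x|>R$. By (B2) and Gronwall's inequality, $f_\varepsilon(x-u)\asymp f_\varepsilon(x)$ for $|u|\le S+1$. Hence $g_0(x)\asymp f_\varepsilon(x)$. Let $\chi$ be smooth, equal to one on $[-S,S]$ and supported in $[-S-1,S+1]$. Then
$$|h*f_\varepsilon(x)|\le\|h\|_{H^{-s}}\|\chi f_\varepsilon(x-\cdot)\|_{H^s}\le C\|h\|_{H^{-s}}f_\varepsilon(x).$$
This bounds the integral over $|x|>R$. □

The last lemma shows that, for small relative perturbations of the sampling law, a polyhedral test based on $K$ linear statistics responds to only $K$ directions. We use Esseen's inequality ([8]; [23, Ch. III]). It states that, for independent real variables $\xi_m$ with independent copies $\xi'_m$, and for $t>0$,
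$$\sup_x\boldsymbol P\Big(\Big|\sum_m\xi_m-x\Big|\le t\Big)\le C_E\Big(\sum_m\boldsymbol E\min\{(\xi_m-\xi_m')^2/t^2,1\}\Big)^{-1/2}, \tag{9}$$
where $C_E$ is an absolute constant.

*Lemma 4:* There is an absolute constant $c_0\in(0,1/2)$ with the following property. Let $P$ be a probability measure on $\boldsymbol R$, and let $Z=\sum_{m\le n}T_m(Y_m)$ with measurable $T_m:\boldsymbol R\to\boldsymbol R^K$. Let $\mathcal B$ be a Boolean combination of at most $Q$ half-spaces, where $Q\ge1$. Then there is an orthogonal projection $\Pi$ of rank at most $K$ in $L^2(P)$ such that
$$|(P^+)^n(Z\in\mathcal B)-(P^-)^n(Z\in\mathcal B)|\le\tfrac12$$
for all probability measures $P^\pm=(1+a^\pm)P$ satisfying
$$|a^\pm|\le c_0Q^{-3},\qquad \sqrt n\,\|\Pi(a^+-a^-)\|_{L^2(P)}\le c_0Q^{-1}.$$

*Proof:* Write the bounding hyperplanes as $u_l\cdot z=x_l$. Put $A=128C_E^2Q^2$ and $\epsilon=c_0Q^{-3}$.

*Construction of $\Pi$.* Let $X_{l,m}$ be $u_l\cdot T_m$ minus one of its medians under $P$. The function
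$$\Psi_l(t)=\sum_m\int\min\{X_{l,m}^2/t^2,1\}\,dP$$
is continuous on $(0,\infty)$ and tends to zero at infinity. If $\Psi_l(0+)>A$, choose $t_l>0$ with $\Psi_l(t_l)=A$. Otherwise put $t_l=0$. With $O_m=\bigcup_l\{|X_{l,m}|>t_l\}$, we have
$$\sum_mP(O_m)\le QA,\qquad \sum_m\int_{O_m^c}X_{l,m}^2\,dP\le At_l^2 .$$

For $u$ in the span of the $u_l$, the function $u\cdot T_m$ is bounded on $O_m^c$. Define
$$W_{u,m}=\{u\cdot T_m-\boldsymbol E_P(u\cdot T_m\mid O_m^c)\}\,\mathbf 1_{O_m^c},$$
with $W_{u,m}=0$ if $P(O_m^c)=0$. This is linear in $u$. Centering at the mean does not increase a second moment, so
$$\sum_m\|W_{u_l,m}\|^2_{L^2(P)}\le At_l^2. \tag{10}$$
Let $\Pi$ project onto the space of all sums $\sum_mW_{u,m}$, which has dimension at most $K$.

*Coupling.* Take independent maximal couplings $(Y_m^+,Y_m^-)$ of $P^+$ and $P^-$, and let $Z^\pm$ be the resulting statistics. The laws of $Y_m^+$ and $Y_m^-$, restricted to the event $Y_m^+\ne Y_m^-$, add up to $|a^+-a^-|P\le2\epsilon P$. Hence, outside an event of probability at most $2\epsilon QA$, no unequal pair has a member in its set $O_m$. In that case, for all $l$,
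$$u_l\cdot(Z^+-Z^-)=\Xi_l:=\sum_m\{W_{u_l,m}(Y_m^+)-W_{u_l,m}(Y_m^-)\}.$$

If $t_l=0$, then $\Xi_l=0$ almost surely. If $t_l>0$ and $c_0$ is small, (10) gives
$$|\boldsymbol E\Xi_l|\le\sqrt{nA}\;t_l\,\|\Pi(a^+-a^-)\|_{L^2(P)}\le t_l/2,\qquad \operatorname{Var}\Xi_l\le4\epsilon At_l^2 .$$
By Chebyshev's inequality, $\boldsymbol P(|\Xi_l|>t_l)\le16\epsilon A$.

*Distance from the hyperplanes.* Suppose that $t_l>0$. We have $P^+\otimes P^+\ge\frac14P\otimes P$. Also, the weak symmetrization inequality gives $P(|X_{l,m}|\ge x)\le2\boldsymbol P(|X_{l,m}-X'_{l,m}|\ge x)$ for two independent copies under $P$. Thus, for $\xi_m=u_l\cdot T_m(Y_m^+)$ and $t=t_l$, the sum on the right of (9) is at least $A/8$. Consequently
$$\boldsymbol P(|u_l\cdot Z^+-x_l|\le t_l)\le C_E\sqrt{8/A}=\frac1{4Q}.$$

It follows that $Z^+$ and $Z^-$ belong to exactly the same half-spaces, except on an event of probability at most $18\epsilon QA+1/4$. For small $c_0$ this is at most $1/2$. □

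We turn to part b). Fix $f^\star\in\mathcal C_K$, abbreviate $\Sigma_i=\Sigma_i(\lambda)$, and put
$$j=\left\lceil\frac{\log_2n}{2\sigma+2s+1+1/\Sigma_K}\right\rceil,\qquad \Omega=2^{j/(2\Sigma_K)}.$$
Then $j\asymp\log n$ uniformly in $K$, and
$$\sqrt n\,2^{-j(\sigma+s+1/2)}\le\Omega. \tag{11}$$
For $0\le i\le K$, let $G_i=\Omega^{\Sigma_i}$ and $V_i=G_i^{1/\lambda}$. Both sequences increase, and
$$G_0=1,\qquad G_K=2^{j/2},\qquad V_{i+1}=\Omega G_i\quad(i<K).$$
Choose a set $\mathcal K$ of integers, with $\#\mathcal K\asymp2^j$, such that the intervals $2^{-j}[k-L,k+L]$, $k\in\mathcal K$, are disjoint and lie in $I$.

*A perturbation for each coefficient.* For $k\in\mathcal K$, apply Lemma 4 with $dP=g_0\,dx$ and $Q=Q_n$ to the statistics of coefficient $(j,k)$ and the set
$$\mathcal B_k=\{z:\Theta_{j,k}(z)>\langle f_0,w_{j,k}\rangle\}.$$
Call the projection $\Pi_k$. Its rank is at most $K$, so there is a nontrivial relation
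$$\sum_{l=0}^K\gamma_{k,l}\,\Pi_k\mathcal L(h^{V_l})_{j,k}=0 .$$
Let $i=i(k)$ maximize $|\sum_{l\le i}\gamma_{k,l}|$, and rescale the relation so that this partial sum equals one. Then $|\gamma_{k,l}|\le2$ for every $l$. The function
$$H_k=\sum_{l\le i}\gamma_{k,l}(h^{V_l})_{j,k}$$
satisfies $\langle H_k,w_{j,k}\rangle=1$.

The relation expresses $\Pi_k\mathcal LH_k$ through the terms with $l>i$ alone. By Lemmas 2 and 3 and by (2),
$$\|\Pi_k\mathcal LH_k\|_{L^2(g_0)}\le C2^{-js}\sum_{l>i}V_l^{-1}\le\frac{CK2^{-js}}{\Omega G_i}. \tag{12}$$
This also holds for $i=K$, when the sum is empty.

*The hypercube.* Some value $i$ of $i(k)$ occurs at least $\#\mathcal K/(K+1)$ times. Choose a set $\mathcal K'$ of $\lceil\#\mathcal K/((K+1)G_i^2)\rceil$ indices having this value. Since $1\le G_i^2\le2^j$,
$$cK^{-1}2^jG_i^{-2}\le\#\mathcal K'\le C2^jG_i^{-2}.$$
For a small constant $\zeta>0$ and $\omega\in\{-1,1\}^{\mathcal K'}$, define
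$$f_\omega=f_0+a_n\sum_{k\in\mathcal K'}\omega_kH_k,\qquad a_n=\frac{\zeta}{KQ_n}\,2^{-j(\sigma+1/2)}G_i .$$

For fixed $l\le i$, the functions $(h^{V_l})_{j,k}$ use disjoint sets of reference wavelets on a common level. Also $V_l^{2d\lambda}\le G_i^{2d}$. Lemma 2 therefore gives
$$\|f_\omega-f_0\|_{\sigma pq}\le CKa_n2^{j\sigma'}(\#\mathcal K')^{1/p}G_i^{2d}\le C\zeta,$$
where we used $\sigma'+1/p=\sigma+1/2$ and $1+2d=2/p$.

The difference $f_\omega-f_0$ has integral zero, is supported in $I$, and involves only levels at least $j$. By (3),
$$|f_\omega-f_0|\le C2^{-j(\sigma-1/p)}f_0 .$$
Thus $f_\omega\in D_{\sigma pq}(M,S)$ for small $\zeta$ and large $n$. Convolving the last inequality with $f_\varepsilon$ shows that $|\mathcal L(f_\omega-f_0)|\le c_0Q_n^{-3}$ for large $n$.

*The risk.* Consider two vertices which differ only in $\omega_k$. For their observation laws, $a^+-a^-=2a_n\mathcal LH_k$. By (11) and (12),
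$$\sqrt n\,\|\Pi_k(a^+-a^-)\|_{L^2(g_0)}\le C\zeta/Q_n\le c_0/Q_n .$$
By Lemma 4, the two error probabilities of the test $\mathcal B_k$ add up to at least $1/2$. The true coefficient is $\langle f_0,w_{j,k}\rangle+\omega_ka_n$, so a wrong decision entails an error of at least $a_n$ in this coefficient. Averaging over $\omega$ and using Parseval's identity, we get
$$\max_\omega\boldsymbol E_{f_\omega}\|f^\star-f_\omega\|_2^2\ge\tfrac14\,\#\mathcal K'\,a_n^2\ge cK^{-3}Q_n^{-2}2^{-2j\sigma}.$$
This proves b) when the first entry in (8) is the minimum. Otherwise $\alpha_K(\lambda)=\alpha^*$, and b) follows from a).

For a), use the densities $f_0+\zeta2^{js}n^{-1/2}\sum_{k\in\mathcal K}\omega_k\psi_{j,k}$, with all the wavelets supported in $I$. Take either
$$2^j\asymp n^{1/(2\sigma+2s+1)},\quad\#\mathcal K\asymp2^j,\qquad\text{or}\qquad 2^j\asymp n^{1/(2\sigma'+2s)},\quad\#\mathcal K=1.$$
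As above, these densities belong to the class and are at least $f_0/2$. By Lemma 3, the observation laws at neighboring vertices have $\chi^2$-distance at most $C\zeta^2/n$. Their $n$-fold products are therefore within $1/2$ in total variation. The same averaging argument bounds the squared risk of any estimator below by $c\,\#\mathcal K\,2^{2js}/n$. The two choices give the two entries of $\alpha^*$. □

## IV. Iterated Thresholding Estimator

### A. Construction and Upper Bound

Fix $\lambda$ with
$$\frac{\sigma'}{2ds}\le\lambda<\Lambda, \tag{13}$$
which is possible by (5).

*Smoothed wavelets.* Put $y=1/(1+2d\lambda)$ and $r=r(y)$, so that $2<r<p'$. Since $F(y)>0$, (7) provides $\eta>0$ and $C_0$ such that
$$\|c_{\ell\cdot}\|_r\le M_\ell:=C_02^{-\ell\{s-(s+\sigma')y+\eta\}}.$$
For $V\ge1$, define $\nu_\ell>0$ by $\nu_\ell^{\,d}=V^{1/y}2^{-\ell(s+\sigma')}$, and set
$$c^V_{\ell,k}=c_{\ell,k}\mathbf 1\{|c_{\ell,k}|>M_\ell\nu_\ell^{-1/r}\},\qquad w^V=E_0w+\sum_{\ell\ge0}\sum_kc^V_{\ell,k}\psi_{\ell,k}.$$
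Thus the working wavelet is smoothed by thresholding its own expansion in the reference basis.

*Linear statistics.* Define real numbers $J<J_1$ by
$$\delta=n^{-\alpha_K(\lambda)}=2^{-J\sigma}=2^{-J_1\sigma'},$$
and let $j_1=\lfloor J_1\rfloor+1$. By (8),
$$\sqrt n\,2^{-J(\sigma+s+1/2)}\ge2^{J/(2\Sigma_K(\lambda))},\qquad \delta\sqrt n\ge2^{J_1s}. \tag{14}$$
The second inequality and $\sigma'>1/2$ imply $2^{j_1}\le2n$. For $h\in L^2$, let
$$Z(h)=\frac1n\sum_{m=1}^nU_h(Y_m),\qquad \widehat{U_h}(t)=\frac{\widehat{E_{j_1}h}(t)}{\Phi_\varepsilon(-t)}.$$
Then $\boldsymbol E_fZ(h)=\langle\bar f,h\rangle$, where $\bar f=E_{j_1}f$.

*Thresholding.* For $0\le j\le J_1$, put
$$\Gamma_j=2^{(j-J)\sigma/(2d)},\qquad \Omega_j=\delta\sqrt n\,2^{-j(s+1/2)}.$$
Suppressing $j$ in the notation, define
$$G_0=\max(1,\Gamma_j),\qquad V_i=\Omega_jG_{i-1},\qquad G_i=\Gamma_jV_i^\lambda\qquad(1\le i\le K).$$
Lemma 5 below shows that $V_i\ge1$. For the coefficient $(j,k)$, let
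$$Z_i=Z\big((w^{V_i})_{j,k}\big),\qquad t_i=(\log n)^2\,n^{-1/2}2^{js}V_i .$$
Starting from $\theta^{(0)}=0$, let $\theta^{(i)}$ be the point of $[Z_i-t_i,Z_i+t_i]$ nearest to $\theta^{(i-1)}$:
$$\theta^{(i)}=\max\{Z_i-t_i,\ \min(\theta^{(i-1)},Z_i+t_i)\}. \tag{15}$$
The estimate of the coefficient is $\theta^\star_{j,k}=\theta^{(K)}$.

Each step soft-thresholds the residual $Z_i-\theta^{(i-1)}$, so $K=1$ is ordinary soft thresholding. Comparing estimates of increasing variance in this manner is a variant of Lepski's method [16] and of the intersection of confidence intervals [12].

For the scaling coefficients, use $\theta^\star_{-1,k}=Z(w_{-1,k})$. All the functions $\bar f$ are supported in one bounded interval, and we retain only those $w_{j,k}$ whose supports meet it. There are $O(2^j)$ of them on level $j$. The estimator is
$$f_K^\star=\sum_{-1\le j\le J_1}\sum_k\theta^\star_{j,k}w_{j,k}.$$
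By (15), each superlevel set of the rule involves at most $2K$ half-spaces. Hence $f_K^\star\in\mathcal C_K$ for $K\le\frac12\log n$.

*Theorem 2:* Assume (A1), (A2), (B1) and (13). For large $n$ and all $1\le K\le\frac12\log n$,
$$\sup_{f\in D_{\sigma pq}(M,S)}\big[\boldsymbol E_f\|f_K^\star-f\|_2^2\big]^{1/2}\le C(\log n)^{5/2}\,n^{-\alpha_K(\lambda)}.$$

### B. Proof of Theorem 2

The next three lemmas concern the tuning sequence, the bias and the random error.

*Lemma 5:* For $0\le j\le J_1$, the sequences $G_i$ and $V_i$ are nondecreasing in $i$. Moreover, $V_1\ge1$ and $G_0\le2^{j/2}\le G_K$.

*Proof:* The $G_i$ form an orbit of the increasing map $x\mapsto\Gamma_j(\Omega_jx)^\lambda$, so they are monotone in $i$. Regard $j$ as a real variable. Each $\log G_i$ is affine in $j$ on $[0,J]$ and on $[J,J_1]$. It is therefore enough to check $G_0\le2^{j/2}\le G_K$ at three points, which we do with (14).

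At $j=0$, we have $G_0=1$ and $G_1\ge2^{J_1\{s\lambda-\sigma'/(2d)\}}\ge1$. Hence $G_K\ge1$.

At $j=J$, we have $G_0=1$ and $G_K=\Omega_J^{\Sigma_K(\lambda)}\ge2^{J/2}$.

At $j=J_1$, the identity $(J_1-J)\sigma=J_1d$ gives $G_0=\Gamma_j=2^{J_1/2}$. Also $V_1=\delta\sqrt n\,2^{-J_1s}\ge1$, so $G_K\ge G_1\ge G_0$.

Thus $G_K\ge G_0$ for every $j$, and the orbit is nondecreasing. Finally, $V_i^\lambda=G_i/\Gamma_j\ge1$. □

Write $\theta_{j,k}=\langle\bar f,w_{j,k}\rangle$.

*Lemma 6:* For $V\ge1$, we have $\|w^V\|_2\le1$ and $\|w^V\|_{H^s}\le CV$. For each $f\in D_{\sigma pq}(M,S)$ and $j\ge0$, there are numbers $m_{j,k}\ge|\theta_{j,k}|$ such that
$$\|m_{j\cdot}\|_p\le C_12^{-j\sigma'},\qquad |\langle\bar f,(w^V)_{j,k}\rangle-\theta_{j,k}|\le m_{j,k}V^{-2d\lambda}\quad\text{for all }V\ge1 .$$

*Proof:* The bound on $\|w^V\|_2$ follows from orthonormality. Since $2<r<p'$, comparing each coefficient with its threshold gives
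$$\|c_{\ell\cdot}^V\|_2\le M_\ell\nu_\ell^{1/2-1/r}=C_02^{-\ell(s+\eta)}V,$$
$$\|c_{\ell\cdot}-c_{\ell\cdot}^V\|_{p'}\le M_\ell\nu_\ell^{1/p'-1/r}=C_02^{\ell(\sigma'-\eta)}V^{-2d\lambda}. \tag{16}$$
The first inequality and (2) bound $\|w^V\|_{H^s}$.

Next we show that $\|\theta_{j\cdot}\|_p\le C2^{-j\sigma'}$. Put $N_0=\lfloor\sigma\rfloor+1\le\min(N,r_0)$. By its vanishing moments, $w$ is the $N_0$th derivative of a bounded, compactly supported function. Hölder's inequality and integration by parts yield
$$\|(\langle h,w_{j,k}\rangle)_k\|_p\le C2^{jd}\min\{\|h\|_p,\ 2^{-jN_0}\|h^{(N_0)}\|_p\}.$$
Apply this to $E_0\bar f$ and to each $D_i\bar f$. By (1),
$$\|\theta_{j\cdot}\|_p\le C2^{jd}\sum_{i\ge0}2^{-i\sigma}\min\{1,2^{(i-j)N_0}\}\le C2^{-j\sigma'}.$$

Finally, let $\bar\beta$ denote the reference coefficients of $\bar f$. Let $b_{\ell,k}$ be the $\ell^p$ norm of $(\bar\beta_{j+\ell,\,2^\ell k+k'})$ over those $k'$ with $c_{\ell,k'}\ne0$. As $k$ varies, these index sets have bounded overlap, so $\|b_{\ell\cdot}\|_p\le C2^{-(j+\ell)\sigma'}$. Put
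$$m_{j,k}=|\theta_{j,k}|+C_0\sum_{\ell\ge0}2^{\ell(\sigma'-\eta)}b_{\ell,k}.$$
Minkowski's inequality gives the bound on $\|m_{j\cdot}\|_p$. The bias bound follows from (16), Hölder's inequality, and the identity $(\psi_{\ell,k'})_{j,k}=\psi_{j+\ell,\,2^\ell k+k'}$. □

*Lemma 7:* Uniformly in $f\in D_{\sigma pq}(M,S)$ and in $i,j,k$,
$$\boldsymbol E_f\big(|Z_i-\boldsymbol E_fZ_i|-t_i\big)_+^2\le Ce^{-c(\log n)^2},\qquad \operatorname{Var}Z(w_{-1,k})\le C\delta^2 .$$

*Proof:* Let $\|h\|_2\le1$, and put $\varsigma=n^{-1/2}\|E_{j_1}h\|_{H^s}$. By (2) and (14),
$$\varsigma\le C\min\{\delta,\ n^{-1/2}\|h\|_{H^s}\}.$$
Condition (B1) and (2) give $\|U_h\|_2\le C\sqrt n\,\varsigma$ and $\|U_h'\|_2\le C2^{j_1}\sqrt n\,\varsigma$. Therefore
$$\|U_h\|_\infty\le C\|U_h\|_2^{1/2}\|U_h'\|_2^{1/2}\le Cn\varsigma .$$

Since $g$ is bounded, $\operatorname{Var}Z(h)\le C\varsigma^2$, which proves the second assertion. Bernstein's inequality gives
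$$\boldsymbol P_f\big(|Z(h)-\boldsymbol E_fZ(h)|>x\varsigma\big)\le2e^{-cx},\qquad x\ge1 .$$
For $h=(w^{V_i})_{j,k}$, Lemma 6 shows that $\|h\|_{H^s}\le C2^{js}V_i$, so $t_i\ge c(\log n)^2\varsigma$. Integrating the tail bound proves the first assertion. □

To prove the theorem, fix a retained index $(j,k)$ with $0\le j\le J_1$. Write $m=m_{j,k}$ and
$$\xi=\max_i\big(|Z_i-\boldsymbol E_fZ_i|-t_i\big)_+ .$$
By Lemma 6, the interval $[Z_i-t_i,Z_i+t_i]$ contains a point $x_i$ with $|x_i-\theta_{j,k}|\le mV_i^{-2d\lambda}+\xi$. The point $\theta^{(i)}$ is within $2t_i$ of $x_i$, and it lies between $\theta^{(i-1)}$ and $x_i$. Since $1\le V_1\le\cdots\le V_K$, induction gives
$$|\theta^\star_{j,k}-\theta_{j,k}|\le\xi+\min\Big\{m,\ \min_{1\le i\le K}\big(2t_i+mV_i^{-2d\lambda}\big)\Big\}. \tag{17}$$

Measure the local roughness of $f$ by
$$u_k=\max\{1,\ 2^{j/2}(2^{j\sigma'}m/C_1)^{p/2}\}.$$
Lemma 6 gives $1\le u_k\le2^{j/2}$ and $\sum_ku_k^2\le C2^j$, where the sum runs over the retained indices. By the definition of $u_k$,
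$$m\le C_12^{-j(\sigma+1/2)}u_k^{1+2d}=C_1\delta2^{-j/2}u_k\,(u_k/\Gamma_j)^{2d}.$$

If $u_k<G_0$, then $G_0=\Gamma_j$, and so $m\le C_1\delta2^{-j/2}u_k$. Otherwise Lemma 5 provides an $i$ with $G_{i-1}\le u_k\le G_i$. For this $i$,
$$t_i=(\log n)^2\delta2^{-j/2}G_{i-1}\le(\log n)^2\delta2^{-j/2}u_k,$$
$$mV_i^{-2d\lambda}\le C_1\delta2^{-j/2}u_k\,(u_k/G_i)^{2d}\le C_1\delta2^{-j/2}u_k .$$
In either case, the minimum in (17) is at most $C(\log n)^2\delta2^{-j/2}u_k$. The squares of these bounds sum to at most $C(\log n)^4\delta^2$ on each of the $O(\log n)$ levels.

There are $O(n)$ retained coefficients. By Lemma 7, the terms $\xi$ contribute at most $CnKe^{-c(\log n)^2}=o(\delta^2)$ to the squared risk, and the scaling coefficients contribute $O(\delta^2)$. Finally, Lemma 6 and (3) give
$$\sum_{j>J_1}\|\theta_{j\cdot}\|_2^2+\|f-\bar f\|_2^2\le C2^{-2J_1\sigma'}=C\delta^2 .$$
Adding the contributions proves Theorem 2. □

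## V. Regularity Results

Theorem 1a), together with Theorem 2 for $w=\psi$, confirms that $\alpha^*$ is the unrestricted minimax exponent. We now compare it with the exponent attainable at order $K$.

*Theorem 3:* Assume (A1), (A2), (B1) and (B2). For every fixed $K\ge1$,
$$R_n(K)=n^{-\alpha_K(\Lambda)+o(1)}.$$
This exponent has the following properties.

a) If $s\le p\sigma'/(2-p)$, then $\alpha_K(\Lambda)=\alpha^*$ if and only if $\varrho(2)\ge s$.

b) If $s>p\sigma'/(2-p)$, then $\alpha_K(\Lambda)=\alpha^*$ for all sufficiently large $K$. If $s\ge\sigma\sigma'/(2d^2)$, this holds already for $K=1$, whatever the wavelet.

c) In all cases, $\alpha_1(\Lambda)$ exceeds the linear exponent $\sigma'/(2\sigma'+2s+1)$.

*Proof:* Let $\lambda\uparrow\Lambda$ in Theorem 2. For the lower bound, let $\lambda\downarrow\Lambda$ in Theorem 1b), or use Theorem 1a) if $\Lambda=\infty$. This gives the rate.

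The second entry in (8) is at most the first exactly when
$$1+\frac1{\Sigma_K(\Lambda)}\le\frac{2ds}{\sigma'}. \tag{18}$$
Note that $p\sigma'/(2-p)=\sigma'/(2d)$. In case a), therefore, $\alpha^*=\sigma/(2\sigma+2s+1)$, and $\alpha_K(\Lambda)=\alpha^*$ is equivalent to $\Lambda=\infty$.

In case b), $\alpha^*$ is the second entry. As $K\to\infty$, the left side of (18) tends to $\max(1,1/\Lambda)$, which is less than $2ds/\sigma'$ by (5). For $K=1$, the left side is at most $1+2ds/\sigma$. This is at most $2ds/\sigma'$ when $s\ge\sigma\sigma'/(2d^2)$.

For c), only the first entry needs attention. It exceeds the linear exponent when $(2s+1)d>\sigma'/\Lambda$, and this follows from (5). □

Because Theorems 1 and 2 are uniform in $K$, they also determine how fast the order must grow to compensate for a rough wavelet.

*Theorem 4:* Assume (A1), (A2), (B1) and (B2), and suppose that $\varrho(2)<s\le p\sigma'/(2-p)$. Then $1<\Lambda<\infty$. Let $K_n\ge1$ satisfy
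$$\frac{K_n\log\Lambda}{\log\log n}\to\gamma\in[0,\infty).$$
If $\gamma<1$, then
$$R_n(K_n)=n^{-\sigma/(2\sigma+2s+1)}\exp\{(\log n)^{1-\gamma+o(1)}\}.$$
If $\gamma>1$, then for large $n$,
$$R_n(K_n)\le C(\log n)^{5/2}\,n^{-\sigma/(2\sigma+2s+1)}.$$

*Proof:* By (5), $\Lambda>\sigma/\sigma'>1$, and $\Lambda$ is finite because $\varrho(2)<s$. For fixed $\lambda>1$, (8) gives $\alpha^*-\alpha_K(\lambda)\asymp\lambda^{-K}$, uniformly in $K$.

Take $1<\lambda_1<\Lambda<\lambda_2$, with $\lambda_1$ satisfying (13). Theorems 1 and 2 yield
$$c\lambda_2^{-K_n}\log n-C\log\log n\ \le\ \log\{n^{\alpha^*}R_n(K_n)\}\ \le\ C\lambda_1^{-K_n}\log n+\tfrac52\log\log n+C .$$
Moreover,
$$\lambda^{-K_n}\log n=(\log n)^{1-\gamma\log\lambda/\log\Lambda+o(1)}.$$
If $\gamma<1$, let $\lambda_1,\lambda_2\to\Lambda$. If $\gamma>1$, choose $\lambda_1$ so close to $\Lambda$ that $\lambda_1^{-K_n}\log n\to0$. □

*Example 1:* Take the Haar basis and an exponential error, so that $s=1$. Let $p=4/3$ and $3/4<\sigma<1$. The minimax exponent is $\sigma/(2\sigma+3)$, and (6) gives $\Lambda=4\sigma+1$. Over all linear regularizations and all deterministic thresholds, the best exponent of Haar thresholding is exactly
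$$\frac{\sigma}{2\sigma+3+1/(4\sigma+1)}.$$
Reaching the minimax rate within logarithmic factors takes $(1+o(1))\log\log n/\log(4\sigma+1)$ statistics per coefficient.

*Example 2:* For a double exponential error, $s=2$, and [10] asks for a wavelet in $\mathcal C^4$. The Daubechies wavelets with four and five vanishing moments have Sobolev exponents of about $1.78$ and $2.10$, respectively [7]. Suppose that (A1) holds with $\sigma<4$ and $p\sigma'/(2-p)\ge2$. With five vanishing moments, soft thresholding attains the minimax exponent. With four, every estimator of bounded order loses a power of $n$.
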